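# Tight Revenue Guarantees for Finitely Repeated Ad Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

An auctioneer who does not know the bidders' value distribution must learn a reserve price from the auctions that also generate the revenue. For $M$ Generalized Second Price auctions with regular values, Rong, Qin, An, and Liu (2017) sample at reserve zero and then commit to an estimate, losing an $O((\ln M/M)^{1/4})$ fraction of the optimal revenue. We determine the best possible guarantee when values below the reserve are hidden, and make three contributions. First, we find the exact competitive ratio of the sampling period and analyze a reserve update for censored data. Second, for every number of scheduled phases, we determine the optimal loss up to a constant factor. Three phases give $\Theta(M^{-4/13}\ln^{1/13}M)$, and about $\log_3\ln M$ phases give $\Theta(M^{-1/3})$, which no policy can improve. Third, we prove that data-dependent sample sizes halve the number of reserves needed for this rate, to $(1+o(1))\log_9\ln M$.

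## 1 Introduction

Search engines sell ad slots by running the Generalized Second Price (GSP) auction many times (Edelman, Ostrovsky, and Schwarz 2007; Varian 2007). If values are drawn independently from a known regular distribution, one well-chosen reserve price makes the auction optimal (Myerson 1981; Edelman and Schwarz 2010). If the distribution is unknown, the reserve also determines what can be learned, because lower values go unobserved. Changing it often is costly as well.

Rong et al. (2017) studied this problem with $N$ bidders, $K<N$ slots and $M$ rounds. They showed that reserve zero earns at least a $1-K/N$ fraction of the optimum. They then estimated a reserve by the method of Dhangwatnotai, Roughgarden, and Yan (2015), and proved that the resulting revenue bound has a unique optimal sample size. For fixed $N$ and $K$, the optimized bound is $1-\Theta((\ln M/M)^{1/4})$. They gave no impossibility result and left sampling at positive reserves open.

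Related work covers parts of this question. Huang, Mansour, and Roughgarden (2018) showed that a $(1-\epsilon)$-optimal price requires $\Omega(\epsilon^{-3})$ samples, and Jin, Lu, and Xiao (2023) treated second-price reserves. Jin et al. (2026) recently removed the extra logarithm from the upper bound. Their result improves the two-phase loss to $O(M^{-1/4})$, and it would give $O(M^{-1/3})$ if all values were visible at every reserve. Marla, Xu, and Zhou (2026) studied censored bids offline. For online learning from censored bids, Cesa-Bianchi, Gentile, and Mansour (2015) obtained additive regret $\tilde O(\sqrt M)$ in few stages by posting the lowest price not yet ruled out; see also Zhao and Chen (2019). We borrow that idea. Their bounds assume bounded values and give no competitive ratio over regular distributions. Our schedules adapt the grids of batched bandits (Perchet et al. 2016; Gao et al. 2019), with confidence levels in the style of Audibert and Bubeck (2009). Simchi-Levi and Xu (2019) distinguished limited switching from batching in bandits.

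We make three contributions. First, we replace $K/N$ by the exact worst-case cost $\kappa\le K/N$ of sampling, and bound the loss of repeated updates on censored data (Section 4).

Second, we solve the sample size problem, up to constant factors, for any number $B\ge2$ of scheduled phases (Theorem 5, our main result). For fixed $N$ and click-through rates, the optimal loss is

$$\Theta\Big(M^{-\frac{3^{B-1}-1}{3^B-1}}\,(1+3^{-B}\ln M)^{\frac{3^{B-2}-1}{3^B-1}}\Big).$$

The logarithmic factor is caused by censoring. For equal click-through rates, the full statement is tight in $N$, $K$, $M$ and $B$ simultaneously.

Third, we show that the optimal loss $\Theta(M^{-1/3})$ takes $\log_3\ln M+O(1)$ scheduled phases, but only $(1+o(1))\log_9\ln M$ reserves when sample sizes may depend on the data (Section 6). Both counts are necessary and sufficient.

## 2 Preliminaries

This section recalls the auction and relates its revenue to that of a posted price.

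### 2.1 GSP Mechanism

There are $N$ bidders and $K<N$ slots with click-through rates (CTRs) $\theta_1\ge\dots\ge\theta_K>\theta_{K+1}=0$. Values are drawn independently from $F$ across bidders and rounds. Bidders who meet the reserve $r$ are ranked by bid, and each winner pays per click the larger of $r$ and the next bid.

We keep the assumptions of Rong et al. (2017). In each round bidders play the lowest-revenue symmetric Nash equilibrium, whose payments are the VCG payments, and a participant's value can be recovered from the bids. The distribution is *regular*: it has a positive density $f$ on $(0,\infty)$, and $\psi(p)=p-(1-F(p))/f(p)$ is strictly increasing with a zero $r^*$.

### 2.2 Optimal Reserve Price with Known Value Distribution

Write $S=1-F$, $\pi(p)=pS(p)$, $\pi^*=\pi(r^*)$ and $q^*=S(r^*)$. The revenue curve $P(q)=qS^{-1}(q)$ is concave, with maximum $\pi^*$ at $q^*$. Hence

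$$D(a)=1-P(\max\{a,q^*\})/\pi^*$$

is convex and nondecreasing on $[0,1]$, with $D(0)=0$ and $D(a)\le a$. It measures the cost of ignoring prices that sell with probability below $a$.

The VCG position auction is a sum of $k$-unit Vickrey auctions with weights $\theta_k-\theta_{k+1}$. In the $k$-unit auction, a bidder faces the larger of $r$ and the $k$-th highest competing value. Draw $k$ with probability $(\theta_k-\theta_{k+1})/\theta_1$, and let $T$ be the $k$-th smallest of $N-1$ independent uniform variables on $[0,1]$. The expected revenue is then

$$R(r)=N\theta_1\,E\,P(\min\{S(r),T\}).\tag{1}$$

Let $\ell(r)=1-R(r)/R(r^*)$ be the loss of reserve $r$, and let $\mu=|\{k:\theta_k\ge\theta_1/2\}|/N$.

**Lemma 1.**

(i) *Both $\pi$ and $R$ are nondecreasing up to $r^*$ and nonincreasing afterwards.*

(ii) *$\ell(r)\le1-\pi(r)/\pi^*$, and the right side is at most $S(r)$ when $r\le r^*$.*

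(iii) *If $S(r)\le\mu/2$ and $q^*\le\mu/2$, then $\ell(r)\ge\frac14(1-\pi(r)/\pi^*)$.*

*Proof.* For each $T$, the function $q\mapsto P(\min\{q,T\})$ is nondecreasing up to $q^*$ and nonincreasing afterwards, as is $P$. This gives (i).

Let $q=S(r)$. Either $\min\{q,T\}=\min\{q^*,T\}$, or $\min\{q,T\}$ lies between $q$ and $q^*$. In both cases $P(\min\{q,T\})\ge(P(q)/\pi^*)P(\min\{q^*,T\})$. Together with $D(q)\le q$, this gives (ii).

For (iii), we have $k\ge\mu N$ with probability at least $1/2$. By Markov's inequality, fewer than $\mu N$ of the uniform variables lie below $\mu/2$ with probability at least $1/2$. So $\Pr(T>\mu/2)\ge1/4$, and $R(r^*)-R(r)\ge N\theta_1(\pi^*-\pi(r))/4$. Finally, $R(r^*)\le N\theta_1\pi^*$. □

The first inequality in (ii) is the reduction behind Theorem 5 of Rong et al. (2017).

## 3 Problem Formulation

In round $t$, a possibly randomized *policy* posts a reserve $r_t\ge0$ and observes only the values that are at least $r_t$. Its loss, which is one minus its competitive ratio, is

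$$\mathcal L=\sup_{F\text{ regular}}\frac1M\,E\sum_{t=1}^M\ell(r_t).\tag{2}$$

A *scheduled policy with $B$ phases* has deterministic phase lengths and uses one reserve in each phase. That reserve may depend on all earlier observations. Empty phases are allowed and are placed last. Let $\mathcal L_B$ be the infimum of Eq. (2) over these policies. The policy of Rong et al. (2017) has $B=2$.

Our worst cases are limits of regular distributions. Let $P=\min_i\phi_i$ be a finite minimum of affine functions that are positive on $(0,1)$, with $P(1)=0$. For $\eta>0$, put

$$P_\eta(q)=\Big((q/\eta)^{-1/(2\eta)}+\sum_i\phi_i(q)^{-1/\eta}\Big)^{-\eta}+\eta(\sqrt q-q).\tag{3}$$

Power means with negative exponent are concave and increasing, so $P_\eta$ is smooth and strictly concave. It vanishes at both endpoints, and $P_\eta(q)/q\to\infty$ as $q\to0$. It is therefore the revenue curve of a regular distribution. We have $P_\eta\le P+\eta$, and $P_\eta\to P$ on $(0,1]$ as $\eta\to0$. So the revenue in Eq. (1) converges at each quantile, and so does its supremum.

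Call a distribution *polygonal* if $S=1/w$, where $w$ is strictly increasing, convex and piecewise linear with finitely many pieces, and $w(0)=1$. If $w(p)=\max_i(\alpha_i+\sigma_ip)$, then $P(q)=\min_i(1-\alpha_iq)/\sigma_i$. Lemma 1 still applies, where we allow $q^*=0$ and $r^*=\infty$.

Derivatives of convergent concave functions converge away from the kinks of the limit. Hence the densities $S_\eta(p)/(p-P_\eta'(S_\eta(p)))$ converge almost everywhere, and by Scheffé's lemma the distributions converge in total variation. The loss functions are bounded and converge pointwise. Since $M$ is finite, adding the polygonal distributions does not change the supremum in Eq. (2).

## 4 Competitive Ratio Derivation

We first find the exact ratio at reserve zero, and then bound the loss after a sequence of updates.

**Theorem 2 (Cost of sampling).** *The supremum of $\ell(0)$ over regular distributions is*

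$$\kappa=\sup_{0<s<1}\frac{s\,E(T-s)_+}{(1-s)\,E\min\{T,s\}}.$$

*We have $\kappa\le K/N$, with equality for equal CTRs.*

*Proof.* Let $s=q^*$. By concavity, $P(q)\ge\pi^*\min\{q/s,(1-q)/(1-s)\}$. Eq. (1) gives

$$R(r^*)-R(0)\le N\theta_1\pi^*\frac{E(T-s)_+}{1-s},\qquad R(r^*)\ge N\theta_1\pi^*\frac{E\min\{T,s\}}s.$$

Both are equalities for the triangular curve, which can be approximated by Eq. (3). The bound $\ell(0)\le K/N$ is Theorem 1 of Rong et al. (2017). For equal CTRs, letting $s\to0$ gives $\kappa\ge ET=K/N$. □

For example, if $K=N-1$ and $\theta_k$ is proportional to $N-k$, then $T$ is uniform. The exact ratio $1-\kappa$ is $1/2$, whereas $1-K/N=1/N$.

Next we define the update. Suppose $n$ values were drawn in a phase with reserve $r$. Let $\hat S(p)$ be the fraction of them that are at least $p$, and let $\hat\pi(p)=p\hat S(p)$. Both are observable for $p\ge r$. Given a *guard* $a$ and a *tolerance* $\epsilon$ in $(0,1/5]$, set

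$$\mathcal C=\{p\ge r:\hat S(p)\ge2a\},\quad V=\max_{p\in\mathcal C}\hat\pi(p),\quad r'=\min\{p\in\mathcal C:\hat\pi(p)\ge(1-2\epsilon)V\}.\tag{4}$$

If $\mathcal C$ is empty, set $r'=r$. The use of a guard follows Dhangwatnotai, Roughgarden, and Yan (2015).

The estimation error is $Z=\sup_{p:S(p)\ge a}|\hat S(p)/S(p)-1|$. The ratio $\hat S(p)/S(p)$ is a martingale in $p$. Doob's inequality and the binomial moment generating function at $S(p)=a$ give the Chernoff bound

$$\Pr(Z>z)\le2e^{-naz^2/3}\qquad(0<z\le1).\tag{5}$$

This is the multiplicative DKW inequality used by Jin et al. (2026). Write $\pi_r^*=\max_{p\ge r}\pi(p)$.

**Lemma 3.** *The update satisfies $\pi(r')\ge(1-D(3a)-2\epsilon-3Z)\pi_r^*$. If $Z\le\epsilon$, then $r'\le\max\{r,r^*\}$, and hence $\pi^*_{r'}=\pi^*_r$.*

*Proof.* We may assume $Z<1/3$. Then every price in $\mathcal C$ has $S(p)\ge a$, and every $p\ge r$ with $S(p)\ge3a$ is in $\mathcal C$. Let $p^\circ=\max\{r,\min\{r^*,S^{-1}(3a)\}\}$. Lemma 1(i) gives $\pi(p^\circ)\ge(1-D(3a))\pi_r^*$.

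If $\mathcal C$ is empty, then $p^\circ=r=r'$ and both claims hold. Otherwise $\mathcal C$ is an interval containing $r$ and $p^\circ$, so

$$(1-Z)(1-D(3a))\pi_r^*\le V\le(1+Z)\pi_r^*.\tag{6}$$

The first claim follows from $\pi(r')\ge(1-2\epsilon)V/(1+Z)$.

Now let $Z\le\epsilon$ and $\bar r=\max\{r,r^*\}$. Either $\bar r$ exceeds all of $\mathcal C$, or $\bar r\in\mathcal C$ and $\hat\pi(\bar r)\ge(1-\epsilon)\pi_r^*\ge(1-2\epsilon)V$. In both cases $r'\le\bar r$. □

An update that overshoots $r^*$ hides it from later phases. The next theorem accounts for this.

**Theorem 4 (Loss after sampling).** *Start from a reserve at most $r^*$. Let phase $j$ last $\tau_j$ rounds and end with the update $a=\epsilon=\epsilon_j$, which is skipped if $\epsilon_j>1/5$. Suppose $N\tau_j\epsilon_j^3\ge3L_j$ and $L_j\ge1$ for all $j$. Then the expected loss per round in phase $j+1$ is at most*

$$8\epsilon_j+24\sum_{i\le j}\epsilon_ie^{-L_i}.$$

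*Proof.* Let $Z_j$ be the error in phase $j$. Put $Y_j=8\min\{Z_j,1\}\mathbf 1\{Z_j>\epsilon_j\}$, with $Y_j=0$ for a skipped update. By Lemma 3, update $j$ satisfies

$$\pi_r^*-\pi_{r'}^*\le Y_j\pi^*,\qquad\pi_r^*-\pi(r')\le(8\epsilon_j+Y_j)\pi^*.$$

Both are trivial for a skipped update. By telescoping and Lemma 1(ii), the loss in phase $j+1$ is at most $8\epsilon_j+\sum_{i\le j}Y_i$. Finally, Eq. (5) gives

$$EY_j\le16\epsilon_je^{-L_j}+16\int_{\epsilon_j}^\infty e^{-L_jz^2/\epsilon_j^2}\,dz\le24\epsilon_je^{-L_j}.\qquad\square$$

## 5 Sample Size Optimization

We now determine $\mathcal L_B$. For $B\ge2$, define

$$H=\max\{1,\kappa^3NM\},\qquad g=\frac{2\ln H}{3^B-1},\qquad\rho=H^{-\frac{3^{B-1}-1}{3^B-1}}(1+g)^{\frac{3^{B-2}-1}{3^B-1}}.$$

**Theorem 5 (Optimal loss with $B$ phases).** *For all $N$, $K$, $\theta$, $M$ and $B\ge2$,*

$$\mathcal L_B\le201\,\kappa\rho+\kappa/M.$$

*If $H\ge(\kappa/\mu)^6$, then also $\mathcal L_B\ge c\,(\kappa\rho+\kappa/M)$ for an absolute constant $c>0$.*

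The condition holds for every CTR profile once $M$ is large. It always holds for equal CTRs, where $\kappa=\mu=K/N$. Table 1 lists some cases.

| Policy | Loss |
|---|---|
| Rong et al. (2017) | $O(M^{-1/4}\ln^{1/4}M)$ |
| Best with 2 phases | $\Theta(M^{-1/4})$ |
| Best with 3 phases | $\Theta(M^{-4/13}\ln^{1/13}M)$ |
| Best with 4 phases | $\Theta(M^{-13/40}\ln^{1/10}M)$ |
| Best of all policies (Corollary 9) | $\Theta(M^{-1/3})$ |

Table 1: Worst-case loss for fixed $N$ and $\theta$.

The proof uses three lemmas. The first describes the phase lengths that govern both bounds. Define

$$x_B=1,\qquad x_{B-1}=\frac1{H\rho^3},\qquad x_j=\frac{(1+g)\,x_{j+1}^3}{H\rho^3}\quad(1\le j\le B-2).\tag{7}$$

**Lemma 6.** *We have $x_1=\rho$, $\;x_j\le e^{-g}x_{j+1}$, $\;\ln(1/x_j)\le3^{B-j}g$, and $\rho/x_2\le H^{-1/6}$.*

*Proof.* Put $\lambda=\ln(1+g)\le g$ and

$$A=\ln(H\rho^3)=g+\frac{3^{B-1}-3}{3^B-1}\lambda\in[g,4g/3].\tag{8}$$

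The numbers $u_i=\ln(1/x_{B-i})$ satisfy $u_0=0$, $u_1=A$ and $u_{i+1}=3u_i+A-\lambda$ for $i\ge1$. Hence $u_{i+1}\ge\max\{3u_i,u_i+g\}$, and for $i\ge1$,

$$u_i=\frac{3^i-1}2A-\frac{3^{i-1}-1}2\lambda\le3^ig.$$

Substitution gives $A+3u_{B-1}=\ln H$, that is, $x_1=\rho$. Since $A\le u_{B-1}$, it also gives $\rho\le H^{-1/4}$. Finally, $u_{B-1}\ge3u_{B-2}$ gives $\rho/x_2\le\rho^{2/3}\le H^{-1/6}$. □

**Algorithm 1: Scheduled reserve updates**

1. Start from reserve $0$. If $H=1$, keep it throughout.
2. Set $y_j=e^{j-B}x_j$ and $\tau_j=\lceil y_jM\rceil$. For $j<B$, set $L_j=1+\ln(1/y_{j+1})$ and $\epsilon_j=(3L_j/(NMy_j))^{1/3}$.
3. Let $j_0$ be the largest $j$ with $y_jM<1$, or $1$ if there is none.
4. For $j=j_0,\dots,B$, hold the reserve for $\tau_j$ rounds and then update it as in Theorem 4. Stop after round $M$.

**Lemma 7.** *Algorithm 1 has loss at most $201\kappa\rho+\kappa/M$. The same bound holds on a given $F$ with any positive number in place of $\kappa$, provided the starting reserve satisfies $r\le r^*$ and $\ell(r)\le\kappa$.*

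*Proof.* If $H=1$, then $\rho=1$ and the claim is immediate. Otherwise $H=\kappa^3NM$. Put $i=B-j-1$. We have $L_{B-1}=1$, and Lemma 6 gives $L_j\le1+i+3^ig\le3^i(1+g)$ for $i\ge1$. In both cases Eq. (7) yields

$$(y_{j+1}\epsilon_j)^3=\frac{3L_j\,e^{1-2i}\,x_{j+1}^3}{NMx_j}\le3e\,(3/e^2)^i\,(\kappa\rho)^3.$$

Summing the geometric series gives $\sum_jy_{j+1}\epsilon_j\le8\kappa\rho$.

The first phase lasts at most $\rho M+1$ rounds, so it contributes at most $\kappa\rho+\kappa/M$. Every later phase has $\tau_j\le2y_jM$. Since $e^{-L_j}=y_{j+1}/e$, Theorem 4 bounds their total contribution by $(16+24/e)\sum_jy_{j+1}\epsilon_j\le200\kappa\rho$. □

The third lemma gives the obstructions. Part (a) adapts the two-point argument of Huang, Mansour, and Roughgarden (2018). Part (b) captures censoring with three distributions: one pushes the reserve up, and the other two coincide above that reserve.

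**Lemma 8.** *Let $0<s\le\mu/2$, and consider a policy with loss $\mathcal L$.*

(a) *If its reserves in rounds $1,\dots,t'$ depend only on the values of rounds $1,\dots,t$ and its own randomness, then*
$$M\mathcal L\ge\frac s{128}\,t'e^{-256Nts^3}.$$

(b) *If it is scheduled and three consecutive phases end at rounds $t,t',t''$, then*
$$M\mathcal L\ge\frac s{512}\min\{t'-t,\ t''e^{-256Nts^3}\}.$$

*Proof.* Define polygonal distributions $F_0,F_1,F_2$ by $w_k(p)=1+p+\phi_k(sp)$, where

$$\phi_0=0,\qquad\phi_1(z)=4(z-2)_+,\qquad\phi_2(z)=\max\{2(z-1)_+,\,4(z-2)_+\}.$$

Note that $F_1$ and $F_2$ agree on $[3/s,\infty)$.

*Losses.* We have $1/\pi_k(p)=1+sh_k(sp)$ with $h_k(z)=(1+\phi_k(z))/z$. The infima of $h_0,h_1,h_2$ are $0,\frac12,1$, at $z=\infty,2,1$ respectively. Also $h_0(3)=\frac13$, $h_1(\frac32)=\frac23$ and $h_2(\frac32)=\frac43$. At each of these three points,

$$1-\pi_k/\pi_k^*=\frac{s(h_k-\inf h_k)}{1+sh_k}\ge\frac s8.$$

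Prices $p\ge1/s$ have $S_k(p)\le s\le\mu/2$. Lemma 1(i) and (iii) therefore give

$$\ell_0(r)\ge s/32\ \text{ for }r\le3/s,\qquad\ell_1(r)+\ell_2(r)\ge s/32\ \text{ for all }r.\tag{9}$$

*Overlap.* The ratio $f_0/f_k=(w_k/w_0)^2/w_k'$ equals $1$ below $1/s$. Elsewhere it is within $16s$ of $1$, because $w_k/w_0$ and $w_k'$ lie in $[1,1+4s]$. So $\int f_0^2/f_k\le1+256s^3$.

Let $\omega$ consist of the policy's random seed and all values of the first $t$ rounds, with density $Q_k$ under $F_k$. For an event $\mathcal E$ determined by $\omega$, the Cauchy–Schwarz inequality gives

$$\int_{\mathcal E}\min\{Q_1,Q_2\}\ge\frac{\Pr_0(\mathcal E)^2}{\int Q_0^2/Q_1+\int Q_0^2/Q_2}\ge\tfrac12\Pr\nolimits_0(\mathcal E)^2e^{-256Nts^3}.\tag{10}$$

For (a), the first $t'$ reserves are functions of $\omega$. Add the expected losses under $F_1$ and $F_2$, and apply Eqs. (9) and (10) with $\mathcal E$ the whole space.

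For (b), assume $t'>t$, and let $\mathcal E$ be the event that the reserve of rounds $t+1,\dots,t'$ is at least $3/s$. If $\Pr_0(\mathcal E)\le1/2$, the total loss under $F_0$ is at least $(t'-t)s/64$.

Suppose instead that $\Pr_0(\mathcal E)>1/2$. Given $\omega\in\mathcal E$, the observations in those rounds have the same law under $F_1$ and $F_2$. So do all reserves through round $t''$. Eqs. (9) and (10) now give $2M\mathcal L\ge t''\cdot\frac s{32}\cdot\frac18e^{-256Nts^3}$. □

*Proof of Theorem 5.* Lemma 7 gives the upper bound. For the lower bound, let the phases end at $1\le t_1\le\dots\le t_B=M$.

The first reserve is chosen without data. If all values are multiplied by a factor tending to infinity, its expected loss tends to $\ell(0)$. Theorem 2 therefore gives $\mathcal L\ge\kappa t_1/M\ge\kappa/M$. If $t_1\ge x_1M=\rho M$, we are done.

Otherwise, let $j\le B-1$ be the largest index with $t_j<x_jM$, and set $s=\kappa\rho/(8x_{j+1})$. By Lemma 6, $s\le\kappa H^{-1/6}/8\le\mu/8$. By Eq. (7), the exponent $256Nt_js^3$ is at most $1/2$ if $j=B-1$, and at most $(1+g)/2$ otherwise.

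If $j=B-1$ or $g\le1$, the exponent is at most $1$. Lemma 8(a), with $t=t_j$ and $t'=t_{j+1}\ge x_{j+1}M$, gives $\mathcal L\ge sx_{j+1}/(128e)$.

In the remaining case $j\le B-2$ and $g>1$. The choice of $j$ and Lemma 6 give

$$t_{j+1}-t_j\ge\tfrac12x_{j+1}M,\qquad t_{j+2}\,e^{-(1+g)/2}\ge x_{j+2}e^{-g}M\ge x_{j+1}M.$$

Lemma 8(b) gives $\mathcal L\ge sx_{j+1}/1024$. Since $sx_{j+1}=\kappa\rho/8$, the proof is complete. □

If all values were visible, each update could be computed from $r=0$ with $L_j=1$, so errors would not accumulate. The proof of Lemma 7 would then work with $1+g$ replaced by $1$ in $\rho$ and in Eq. (7). The logarithmic factor in Theorem 5 is thus due to censoring.

**Corollary 9 (Optimal loss over all policies).** *If $H\ge(\kappa/\mu)^6$, the infimum of Eq. (2) over all policies is*

$$\Theta\big(\min\{\kappa,(NM)^{-1/3}\}+\kappa/M\big),$$

*with absolute constants. Algorithm 1 attains it with $B=2+\lceil\log_3(1+\ln H)\rceil$. For fixed $N$ and $\theta$, we have $\mathcal L_B=O(M^{-1/3})$ if and only if $B\ge\log_3\ln M-O(1)$.*

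*Proof.* The minimum equals $\kappa H^{-1/3}$. For the lower bound, apply Lemma 8(a) with $t=t'=M$ and $s=\kappa H^{-1/3}/8$, and apply the scaling argument to the first round. By Eq. (8), $\rho H^{1/3}$ lies between $e^{g/3}$ and $e^{4g/9}$. The other claims now follow from Theorem 5. □

## 6 Algorithm with Data-Dependent Sample Sizes

Now let the auctioneer decide when to change the reserve by watching the bids. Corollary 9 shows that this cannot improve the optimal rate, but it does reduce the number of changes. In this section $N$ and $\theta$ are fixed, and constants may depend on them.

**Theorem 10 (Number of reserve prices).** *Loss $O(M^{-1/3})$ is achievable with $(1+o(1))\log_9\ln M$ reserve changes. For any fixed $\zeta>0$, it is not achievable with $(1-\zeta)\log_9\ln M$ distinct reserves.*

The theorem follows from the next two lemmas. The policy in the first tries a reserve that may be too high and tests it. Each success does the work of nearly two scheduled phases. A single failure certifies that $D$ is small, which makes the remaining problem easier.

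**Lemma 11.** *Some policy has loss $O(M^{-1/3})$ and makes at most $\log_9\ln M+O(\ln\ln\ln M)$ changes.*

*Proof.* Take $M$ large, and set

$$L=9\ln M,\qquad\xi=M^{-1/3}\ln M,\qquad\eta=1/\ln\ln M,\qquad m(x)=\lceil L/(\xi^3x)\rceil.$$

Let $U=L/\xi^2=O(M^{2/3}/\ln M)$. For $1\le x\le1/\xi$, playing $m(x)$ rounds at loss $O(\xi x)$ costs $O(U)$.

In the first two stages below, whenever an estimate uses $t$ rounds and a guard $a\ge L/t$, we assume $Z\le\sqrt{L/(ta)}$. By Eq. (5) and a union bound over $O(M)$ estimates, this fails with probability $O(M^{-2})$. If a required quantity is undefined on that event, the policy keeps its reserve to the end.

*Stage 1: trials.* We maintain a reserve $r\le r^*$ and a number $x$ with $3\xi x\le S(r)\le5\xi x$. Initially $r=0$ and $x=1/(4\xi)$. While $x>3^9$, put

$$x'=x^{1/9+\eta},\qquad q=\xi x',\qquad\epsilon=\xi x^{1/3}\ge q,$$

and perform the following steps.

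1. Hold $r$ for $m(x)$ rounds. From these data compute $V$ in Eq. (4) with guard $\epsilon$. Let $p_1$ and $p_2$ be the largest prices with $\hat S\ge4q$ and $\hat S\ge2q$, respectively.
2. Post $p_1$ for up to $m=m(x^{1/3})$ rounds. Let $\hat\pi_t$ be the estimate from the first $t$ of them, and let $d_t=\sqrt{L/(tq)}$. *Reject* as soon as $\hat\pi_t(p_1)<(1-d_t)(1-6\epsilon)V$.
3. After $m$ rounds, let $d=d_m$. If $(1-d)\hat\pi_m(p_2)>(1+d)\hat\pi_m(p_1)$, *accept* and replace $(r,x)$ by $(p_1,x')$. Otherwise *reject*.

A rejection ends Stage 1.

Step 1 costs $O(U)$ by Lemma 1(ii). Its error at guard $q$ is at most $\sqrt\xi$, so $p_1,p_2\ge r$, $S(p_1)=(4+o(1))q$ and $S(p_2)=(2+o(1))q$. Its error at guard $\epsilon$ is at most $\epsilon$, so Eq. (6) gives $(1-4\epsilon)\pi^*\le V\le(1+\epsilon)\pi^*$.

If Step 2 has not rejected after $t$ rounds, then $\ell(p_1)\le2d_t+10\epsilon$. The step therefore costs at most $1+2\sqrt{Lm/q}+10m\epsilon=O(U)$. Acceptance implies $\pi(p_2)>\pi(p_1)$ with $p_2>p_1$. Hence $p_1\le r^*$, and the invariant is preserved.

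We claim that any rejection implies

$$D(q)\le5q\,x^{-3\eta/2}.\tag{11}$$

This is trivial when $q^*\ge q$. A rejection in Step 2 gives $\pi(p_1)<(1-5\epsilon)\pi^*\le(1-S(p_1))\pi^*$. Then $p_1>r^*$ by Lemma 1(ii), so $q^*\ge q$. A rejection in Step 3 gives $\pi(p_2)-\pi(p_1)\le4d\pi^*$. If $q^*<q$, concavity of $P$ then yields

$$D(q)\le1-\frac{\pi(p_2)}{\pi^*}\le\frac{S(p_2)}{S(p_1)-S(p_2)}\cdot4d\le5d.$$

Since $d\le qx^{-3\eta/2}$, the claim follows.

Each trial uses one change, and each acceptance multiplies $\ln x$ by $1/9+\eta$. So Stage 1 makes at most $\log_9\ln M+O(1)$ changes.

*Stage 2: recovery, run only after a rejection.* Return to $r$ and fix the guard $a=\xi x^\eta$. As $x>3^9$, we have $3a\le q$. Convexity of $D$ and Eq. (11) give $D(3a)\le15\xi$.

Set $y_0=x$ and $y_{k+1}=\max\{1,\sqrt{y_kx^{-\eta}}\}$. While $y_k>1$, hold the reserve for $m(y_k)$ rounds, and update it with guard $a$ and tolerance $\xi y_{k+1}$. The error is at most $\xi\sqrt{y_kx^{-\eta}}\le\xi y_{k+1}$. By Lemma 3, the new reserve is at most $r^*$ and has loss at most $20\xi y_{k+1}$. Each phase therefore costs $O(U)$.

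As long as $y_k>1$, we have $y_kx^\eta=x^{(1+\eta)/2^k}$. So this stage has $O(\ln(1/\eta))=O(\ln\ln\ln M)$ phases.

*Stage 3: completion.* The first two stages cost $O(U\ln\ln M)=o(M^{2/3})$ and take $o(M)$ rounds. They end with a reserve at most $r^*$ whose loss is at most $\kappa'=5\cdot3^9\xi$. Run Algorithm 1 from this reserve on the remaining rounds, with $\kappa'$ in place of $\kappa$. Its parameter $H$ is $O(\ln^3M)$, so $O(\ln\ln\ln M)$ phases make $g\le1$. By Lemma 7 and Eq. (8), this stage costs $O(M^{2/3})$. □

**Lemma 12.** *There is a constant $C$ with the following property. If $W=M^{9^{-B}/40}\ge CB^3$, then every policy that uses at most $B$ distinct reserves in each run has loss greater than $WM^{-1/3}$.*

*Proof.* We construct $B+1$ price bands and change the distribution in a way that is hard to detect for a policy that skips one of them. Set

$$z_0=1,\quad z_{j+1}=W^{11}z_j^9,\quad b_j=M^{1/3}/z_j,\quad\epsilon_j=W^3z_j^3M^{-1/3},\quad\delta=\frac1{2B+2}.$$

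Band $j$ is $[b_{j+1},b_j)$, for $0\le j\le B$. Since $z_{B+1}\le M^{99/320}$, we have $b_{B+1}\ge M^{1/50}\ge W$. For large $C$ and $0\le j\le B$, it follows that $4/b_j\le\epsilon_j\le1/b_{j+1}\le1/W\le\mu/2$ and $\sum_j\epsilon_j\le1$.

Define a polygonal base distribution by

$$w(p)=1+p+\sum_{j=0}^B(\epsilon_jp-\delta)_+.$$

Define $w_j$ by replacing the $j$-th summand with $(\epsilon_jp-2)_+$. All these distributions have $\pi(p)\ge1/3$ for $p\ge1$.

*Losses.* On a linear piece with intercept $\alpha$, we have $(1/\pi)'=-\alpha/p^2$. The intercepts of $w$ lie in $[1/2,1]$, so $1/\pi(p)-1/\pi^*\ge1/(2p)$. The intercepts of $w_j$ are positive below $2/\epsilon_j$ and at most $-1$ above it, so $1/\pi_j(4/\epsilon_j)-1/\pi_j^*\ge\epsilon_j/4$. By Lemma 1,

$$\ell(r)\ge\frac1{24b_{j+1}}\ \text{ for }r<b_{j+1},\qquad\ell_j(r)\ge\frac{\epsilon_j}{48}\ \text{ for }r\ge b_j.\tag{12}$$

Call these reserves *low* and *high* for band $j$, respectively.

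*Information.* We have $0\le w-w_j\le\min\{2,\epsilon_jp\}$ and $|w'-w_j'|\le\epsilon_j$. The densities $w'/w^2$ and $w_j'/w_j^2$ thus have ratio $1+O(\epsilon_j)$. They agree outside a set of mass at most $\epsilon_j/\delta$. Bounding the Kullback–Leibler (KL) divergence by the $\chi^2$ divergence, any round contributes $O(B\epsilon_j^3)$.

Above $b_j$ we have $w'=w_j'$, so the density ratio there is $1+O(1/b_j)$, on a set of mass at most $1/b_j$. At a high reserve, the two censoring probabilities exceed $1/2$ and differ by $O(b_j^{-2})$. A high round therefore contributes only $O(b_j^{-3})$.

*A skipped band.* Suppose $\mathcal L\le WM^{-1/3}$. Under $w$, Markov's inequality gives $\sum_t\ell(r_t)\le2WM^{2/3}$ with probability at least $1/2$. Every run misses some band. So there is a fixed $j$ such that, with probability at least $\delta$, this inequality holds and band $j$ is missed.

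By Eq. (12), such a run has at most $m^-=48WM/z_{j+1}\le M/2$ low rounds. It therefore has at least $m^+=\lceil M/(Wz_j^3)\rceil$ high rounds.

Stop the policy, before it sees that round's bids, as soon as it posts a reserve in band $j$, exceeds $m^-$ low rounds, or begins its $m^+$-th high round. Let $\mathcal E$ be the event that it stops for the last reason. Then $\mathcal E$ has probability at least $\delta$ under $w$. By the chain rule, the KL divergence between the stopped histories under $w$ and $w_j$ is

$$O\big(m^-B\epsilon_j^3+(m^+-1)b_j^{-3}\big)=O(B/W).$$

For large $C$, Pinsker's inequality shows that $\mathcal E$ has probability at least $\delta/2$ under $w_j$. By Eq. (12),

$$M\mathcal L\ge\frac\delta2\cdot\frac{m^+\epsilon_j}{48}\ge\frac{\delta W^2M^{2/3}}{96}>WM^{2/3},$$

a contradiction. □

*Proof of Theorem 10.* Lemma 11 gives the first claim. If $B\le(1-\zeta)\log_9\ln M$, then $\ln W\ge(\ln M)^\zeta/40$. So $W/B^3\to\infty$, and Lemma 12 gives the second claim. □

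## 7 Conclusion and Discussion

We determined the optimal worst-case loss of finitely repeated GSP auctions, up to constant factors, for every number of scheduled phases and for unrestricted policies. Sampling at positive reserves lowers the loss from order $M^{-1/4}$ to order $M^{-1/3}$, even though it censors the data.

The proofs use the auction only through Eq. (1) and the observation model, so they also cover truthful VCG position auctions. We retained the assumptions that participants' values can be recovered from bids and that bidders do not try to influence future reserves. Removing these assumptions remains open, as does finding the exact loss for each fixed number of reserves when sample sizes depend on the data.

## References

Audibert, J.-Y., and Bubeck, S. 2009. Minimax policies for adversarial and stochastic bandits. In *COLT*.

Cesa-Bianchi, N.; Gentile, C.; and Mansour, Y. 2015. Regret minimization for reserve prices in second-price auctions. *IEEE Transactions on Information Theory* 61(1):549–564.

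Dhangwatnotai, P.; Roughgarden, T.; and Yan, Q. 2015. Revenue maximization with a single sample. *Games and Economic Behavior* 91:318–333.

Edelman, B.; Ostrovsky, M.; and Schwarz, M. 2007. Internet advertising and the generalized second-price auction. *American Economic Review* 97(1):242–259.

Edelman, B., and Schwarz, M. 2010. Optimal auction design and equilibrium selection in sponsored search auctions. *American Economic Review* 100(2):597–602.

Gao, Z.; Han, Y.; Ren, Z.; and Zhou, Z. 2019. Batched multi-armed bandits problem. In *NeurIPS*.

Huang, Z.; Mansour, Y.; and Roughgarden, T. 2018. Making the most of your samples. *SIAM Journal on Computing* 47(3):651–674.

Jin, Y.; Lu, P.; and Xiao, T. 2023. Learning reserve prices in second-price auctions. In *ITCS*. arXiv:1912.10069.

Jin, Y.; Tang, W.; Wang, Y.; and Zhang, M. 2026. Query-sample tradeoffs for revenue maximization. arXiv:2611.31982.

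Marla, L.; Xu, Y.; and Zhou, B. 2026. Offline learning of reserve prices from censored bids. arXiv:2611.06067.

Myerson, R. B. 1981. Optimal auction design. *Mathematics of Operations Research* 6(1):58–73.

Perchet, V.; Rigollet, P.; Chassang, S.; and Snowberg, E. 2016. Batched bandit problems. *Annals of Statistics* 44(2):660–681.

Rong, J.; Qin, T.; An, B.; and Liu, T.-Y. 2017. Revenue maximization for finitely repeated ad auctions. In *AAAI*.

Simchi-Levi, D., and Xu, Y. 2019. Phase transitions in bandits with switching constraints. arXiv:1905.10825.

Varian, H. R. 2007. Position auctions. *International Journal of Industrial Organization* 25(6):1163–1178.

Zhao, H., and Chen, W. 2019. Stochastic one-sided full-information bandit. arXiv:1906.08656.
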